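# Learning a Transformer Block from Random Examples in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer block is a multi-head softmax attention layer followed by a feed-forward network. Chen and Li asked whether such a block can be PAC learned. The algorithms known so far either omit the feed-forward network or choose their own inputs. We show that a non-degenerate block with residual connections and a bias-free ReLU network can be learned from noisy random examples with Gaussian tokens. The running time is polynomial in the dimension, the number of heads, the width and the inverse accuracy. The algorithm recovers every attention matrix and, up to sign, every neuron direction. The width may be any fixed polynomial in the dimension, and the output may be a single number.

The key idea is that the odd part of the block is a stochastic linear combination of non-linear regressions. Multiplying the response by the right random coefficient isolates one head, Stein's lemma gives its attention matrix up to scale, and a one-dimensional equation gives the scale. Once the attention matrices are known, a second Stein identity exposes the neurons. We also show that randomly initialized blocks with a large head dimension satisfy our assumptions.

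## 1. Introduction

Transformers are built by stacking copies of one module, in which an attention layer feeds a feed-forward network. We study the problem of learning this module from examples.

**Definition 1 (Transformer block).** Let $X=(x_1,\dots,x_k)$ consist of independent tokens $x_j\sim\mathcal N(0,I_d)$. Given attention matrices $\Theta_1,\dots,\Theta_m\in\mathbb R^{d\times d}$, put
$$u_h=\Theta_h^Tx_1,\qquad s_{hj}=\langle u_h,x_j\rangle,\qquad p_{hj}=\frac{e^{s_{hj}}}{\sum_{l=1}^k e^{s_{hl}}},\qquad Z_h=\sum_{j=1}^kp_{hj}x_j. \tag{1}$$
Let $Z_0=x_1$ and $Z=(Z_0,\dots,Z_m)\in\mathbb R^{(m+1)d}$. The response is
$$y=F(X)+\omega,\qquad F(X)=LZ+\sum_{i=1}^Na_i\,\mathrm{ReLU}(\langle w_i,Z\rangle)\in\mathbb R^{d'}. \tag{2}$$
Here $1\le d'\le d$, $L$ is a matrix, the $w_i$ are unit vectors, and $\mathbb E[\omega\mid X]=0$. The goal is to learn $F$ from independent copies of $(X,y)$.

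This is the output at the first position. The other positions are obtained by permuting the tokens, so learning $F$ learns them too. The model contains several familiar ones:

1. the usual residual block, with value matrices $W_h$,
$$z=x_1+\sum_hW_h^TZ_h,\qquad F(X)=z+A\,\mathrm{ReLU}(Bz); \tag{3}$$
2. the multi-head attention layer of [1], when $N=0$;
3. the one-layer transformers of [3, 4].

Chen and Li [1] asked whether the composition of a multi-head attention layer with a feed-forward layer can be PAC learned, possibly under other input distributions or with random parameters. The difficulty is that each layer hides the other. The attention output is seen only through an unknown non-linear network, and the input of that network is unobserved and has an unknown, non-Gaussian law. Recent algorithms separate the layers by evaluating $F$ at designed inputs [3, 4, 5]. This leaves the question:

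**Can a transformer block be learned in polynomial time from random examples alone?**

We prove that it can, under the non-degeneracy conditions of Section 3. Our contributions are the following.

1. We recover the attention matrices to any accuracy without knowing the feed-forward network (Theorems 1 and 2). We adapt the method of Wang, Guo, Guan, Li and Xu [2] for responses of the form $\sum_j z_jf_j(\langle\beta_j,x\rangle)$. In our setting the coefficients $z_j$ are unknown and are not independent of the regressions.
2. We prove an exact Stein identity for $Z$, with polynomially bounded weights, and show that it exposes every neuron (Theorem 3). This gives a polynomial-time learner for the whole block (Theorem 4).
3. We verify the assumptions for the block (3) with Gaussian weights at the usual scale (Theorem 5). The common width $N=4d$ is covered.

The main restrictions are that the logits have at most logarithmic variance, that the sequence length is at least a constant times $m$, and that the stable rank of each $\Theta_h$ exceeds a fixed polynomial in $m$ and $k$.

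Section 2 discusses earlier work, and Section 3 collects tools and assumptions. Section 4 treats the attention layer and Section 5 the whole block. All proofs are in Section 6, and Section 7 lists open problems.

## 2. Related Work

The closest result for random examples is [1]. It learns a non-degenerate attention layer on Boolean tokens in time $(dk)^{O(m^3)}$, also under a large-rank assumption, and has no feed-forward network. It covers attention that is close to a hard maximum, which we do not, so the two results are incomparable when $N=0$. Attention without the softmax is learnable in polynomial time [6].

Blocks with a feed-forward network have been learned from chosen queries, for one head in [3] and for several heads in [4, 5]. In particular, [3] cancels a bias-free ReLU network by querying both $X$ and $-X$. We use the same parity, but only in expectation, as was done for networks with symmetric inputs in [10, 11]. We know of no earlier polynomial-time guarantee for (2) from random examples.

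The proportionality of least squares to the true parameter goes back to Brillinger [7]. Recovering the scale by root finding is due to Erdogdu, Bayati and Dicker [8], and [2] combined it with isolation by random coefficients. Related cross moments have been used for mixtures of experts [9]. Tensor initialization followed by gradient descent appears in [14].

Learning a network from the score functions of a known input density is due to Janzamin, Sedghi and Anandkumar [12]; see [13] for wide ReLU networks with Gaussian inputs. The density of $Z$ has no usable formula, so we replace its scores by the integration-by-parts weights of Malliavin calculus [15, Section 2.1]. The new work in Section 5 is to bound these weights for softmax attention and to prove that the resulting tensor is non-degenerate.

## 3. Preliminaries

We use the following known results.

**Lemma 1.** Let $X$ be a standard Gaussian vector.

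- **(a)** (Stein's lemma [15].) $\mathbb E\langle X,Y\rangle=\mathbb E\operatorname{div}Y$ for every vector field $Y$ in the Gaussian Sobolev space $W^{1,q}$, $q>1$.
- **(b)** (Hypercontractivity [15].) A polynomial $P$ of degree $n$ satisfies $\|P(X)\|_q\le C_{n,q}\|P(X)\|_2$.
- **(c)** (Carbery–Wright [16].) If $P\ne0$, then $\Pr(|P(X)|\le t\|P(X)\|_2)\le C_nt^{1/n}$.
- **(d)** (Pisier [17].) A Lipschitz function $\varphi$ satisfies $\mathbb E|\varphi-\mathbb E\varphi|\le\sqrt{\pi/2}\,\mathbb E|\nabla\varphi|$.

**Lemma 2** (Robust Jennrich algorithm [18, 19]). There is an absolute constant $C$ with the following property. Let $T=\sum_{i=1}^n\alpha_i\otimes\beta_i\otimes\gamma_i$ have all dimensions at most $\kappa$, where $\kappa\ge2$. Suppose that:

- the matrices with columns $\alpha_i$ and with columns $\beta_i$ have all $n$ singular values in $[1/\kappa,\kappa]$;
- $1/\kappa\le|\gamma_i|\le\kappa$;
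- the lines spanned by the $\gamma_i$ have pairwise angles at least $1/\kappa$.

Given $\delta\in(0,1)$ and $\hat T$ with $\|\hat T-T\|_F\le(\delta/\kappa)^C$, a randomized $\mathrm{poly}(\kappa/\delta)$-time algorithm returns, with probability $0.99$, all $n$ rank-one terms up to order and Frobenius error $\delta$.

Since $\mathrm{ReLU}(t)=(t+|t|)/2$, we can write
$$F(X)=\bar LZ+\tfrac12\sum_ia_i|\langle w_i,Z\rangle|,\qquad \bar L=L+\tfrac12\sum_ia_iw_i^T. \tag{4}$$
Let $v=(v_0,\dots,v_m)$, with $v_h\in\mathbb R^d$, be the first row of $\bar L$. Fix an integer $\ell\ge1$, and let $C_0$ be a sufficiently large constant depending only on $\ell$.

**Assumption 1.** There is a number $K$ such that $C_0m\le k\le K$ and:

- the Gram matrices of $\Theta_1,\dots,\Theta_m$ and of $v_1,\dots,v_m$ are both $\succeq K^{-2}I$;
- $|v_h|\le K$ for $0\le h\le m$;
- $\|\Theta_h\|_F^2\le\log K$, $|\operatorname{tr}\Theta_h|\le\log K$ and $\|\Theta_h\|_{op}\le\rho:=K^{-C_0}$.

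**Assumption 2.** There is a number $R\ge\max\{d,K,N\}$ such that:

- the Gram matrix of $w_1^{\otimes\ell},\dots,w_N^{\otimes\ell}$ is $\succeq R^{-2}I$;
- $R^{-1}\le|a_i|\le R$, $\|L\|_F\le R$ and $\mathbb E|\omega|^4\le R^4$.

Assumption 2 is the usual condition for tensor methods on a feed-forward network alone. The bound $\rho$ does not depend on the width $N$, on $R$, or on the target accuracy.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm. Matrices carry the Frobenius inner product. The derivative in the token $x_j$ along $g\in\mathbb R^d$ is $\partial_{j,g}$. We call $x_2,\dots,x_k$ the keys.

The letter $C$ denotes constants that depend only on $\ell$. We write $A\lesssim B$ for $A\le K^CB$, and $O^*(B)$ for a quantity of size $\lesssim B$. We put $\eta=K^{-C_1}$. The exponents hidden in $\lesssim$ do not depend on $C_0$ or $C_1$. We choose $C_1$ large compared with them, and then $C_0$ large compared with $C_1$.

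The algorithms know $m,N,K,R,\ell$ and use real arithmetic. Each empirical mean $\hat{\mathbb E}$ uses a fresh batch of examples. Every statistic we average has at most $R^C$ coordinates, each of variance at most $R^C$. By Chebyshev's inequality, polynomial batch sizes therefore give any inverse-polynomial accuracy and failure probability.

## 4. The Attention Layer

In this section and in the proofs of Theorems 1 and 2, $y$ denotes the first coordinate of the response. The weights $p_{hj}$ are even functions of $X$, so $Z$ is odd. By (4), the odd part of $\mathbb E[y\mid X]$ is
$$f(X)=\langle v,Z\rangle=\langle v_0,x_1\rangle+\sum_{h=1}^m\sum_{j=1}^k\langle v_h,x_j\rangle\,p_{hj}. \tag{5}$$
Hence $\mathbb E[y\phi]=\mathbb E[f\phi]$ for every odd $\phi$. Formula (5) combines the non-linear regressions $p_{hj}$ with the random coefficients $\langle v_h,x_j\rangle$. Our algorithm rests on the following observation.

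**Theorem 1.** Suppose Assumptions 1 and 2 hold, and let $g\in\mathbb R^d$ be a unit vector.

**(i)** Let $j\ge2$, and let $\psi$ be smooth and even, with $\psi$ and $\nabla\psi$ square integrable. Then
$$\mathbb E[y\langle g,x_j\rangle\psi]=\sum_h\langle v_h,g\rangle\,\mathbb E[p_{hj}\psi]+O^*\big(\rho\|\psi\|_2+\|\partial_{j,g}\psi\|_2\big).$$

**(ii)** For matrices $U,U'$ of unit Frobenius norm, define
$$T_1(g,U)=\mathbb E[y\langle g,x_2\rangle\,x_1^TUx_3],\qquad T_2(g,U,U')=\mathbb E[y\langle g,x_2\rangle\,x_1^TUx_3\;x_1^TU'x_4].$$
Then
$$T_1=-\sum_hc_h\langle v_h,g\rangle\langle\Theta_h,U\rangle+O^*(\rho),\qquad T_2=\sum_hc_h'\langle v_h,g\rangle\langle\Theta_h,U\rangle\langle\Theta_h,U'\rangle+O^*(\rho),$$
where $c_h=\mathbb E[p_{h2}p_{h3}]\gtrsim1$ and $c_h'=2\mathbb E[p_{h2}p_{h3}p_{h4}]\gtrsim1$.

Part (ii) gives the directions of $v_h$ and $\Theta_h$. A basis dual to the $v_h$ then supplies multipliers which, by part (i), isolate one head. To find the scale, write $\Theta_h=b_hU_h$ with $\|U_h\|_F=1$, and let $t=x_1^TU_h(x_2-x_3)$. Since $p_{h2}=\sqrt{p_{h2}p_{h3}}\,e^{b_ht/2}$, exchanging $x_2$ and $x_3$ gives
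$$\Phi_h(b):=\mathbb E[p_{h2}\,te^{-bt/2}]=\mathbb E\Big[\sqrt{p_{h2}p_{h3}}\;t\sinh\frac{(b_h-b)t}{2}\Big]. \tag{6}$$
Thus $b_h$ is the only root of $\Phi_h$.

A small Frobenius error can still be a large error in the trace, so we treat the trace as a separate parameter. For $\theta=(v,\Theta,\tau)$, let $Z(\Theta,\tau)$ be given by (1) with $s_{h1}$ replaced by $x_1^T\Theta_hx_1-\operatorname{tr}\Theta_h+\tau_h$. Put $f_\theta=\langle v,Z(\Theta,\tau)\rangle$. The true parameter $\theta^*$ has $\tau_h=\operatorname{tr}\Theta_h$.

> **Algorithm 1: Recovering the attention matrices**
>
> 1. Estimate $T_1$ as a $d\times d^2$ matrix. Compute its top $m$ left and right singular subspaces.
> 2. Estimate the restriction of $T_2$ to these subspaces and decompose it by Lemma 2. This gives unit vectors $\hat n_h\in\mathbb R^d$ and unit matrices $\hat U_h$. Let $(g_h)$ be the basis dual to $(\hat n_h)$ in their span, and put $z_{hj}=\langle g_h,x_j\rangle$.
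> 3. For each $h$, put $\hat t=x_1^T\hat U_h(x_2-x_3)$. Let $\hat b_h$ minimize $|\hat{\mathbb E}[yz_{h2}\hat te^{-b\hat t/2}]|$ over an $\eta$-grid of $|b|\le\sqrt{\log K}$. Set $\hat\Theta_h=\hat b_h\hat U_h$.
> 4. For each $h$, put $\hat s_j=x_1^T\hat\Theta_hx_j$ and
> $$\hat\tau_h=\log\frac{-\hat{\mathbb E}[y(z_{h2}+\dots+z_{hk})\hat s_3]}{\hat{\mathbb E}[yz_{h2}\,\hat s_3\exp(\hat s_1-\operatorname{tr}\hat\Theta_h-\hat s_2)]}.$$
> 5. Obtain $\hat v$ by ordinary least squares of $y$ on $Z(\hat\Theta,\hat\tau)$.
> 6. Starting at $(\hat v,\hat\Theta,\hat\tau)$, repeat $\theta\leftarrow\theta-K^{-C}\hat{\mathbb E}[(f_\theta-y)\nabla_\theta f_\theta]$. Return the attention matrices of the last iterate.

Steps 1–5 are biased, because the coefficients in (5) are only approximately independent of the $p_{hj}$. Step 6 removes the bias.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1)$. With $(R/\varepsilon)^C$ examples and time, Algorithm 1 returns, with probability at least $0.97$, matrices satisfying $\|\hat\Theta_h-\Theta_h\|_F\le\varepsilon$ for all $h$, up to a permutation of the heads.

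**Remark 1.** The proof uses Assumption 2 only through the bound $\|y\|_4\le R^C$. It uses the activation $\sigma$ only through $\sigma(t)-\sigma(-t)=t$. So Theorem 2 also holds for GELU and SiLU networks.

## 5. Extension to the Whole Block

Once the attention matrices are known, $Z$ is observable, but it is not Gaussian. We obtain a Stein identity for it by integrating by parts in $X$.

Let $\mathcal J$ be the Jacobian of $X\mapsto Z$, and let $\Gamma=\mathcal J\mathcal J^T$. For $w\in\mathbb R^{(m+1)d}$, define
$$Y_w=\mathcal J^T\Gamma^{-1}w,\qquad S_w\psi=\psi\langle X,Y_w\rangle-\operatorname{div}(\psi Y_w).$$
Moving $X$ along $Y_w$ moves $Z$ along $w$. Let $S^n\psi$ be the tensor with entries $S_{e_{i_1}}\cdots S_{e_{i_n}}\psi$, where the $e_i$ are the coordinate vectors. Let $\Psi(Z)$ be the vector of all monomials in $Z$ of degree at most $4\ell-2$. We apply $S^n$ to it coordinatewise.

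**Theorem 3.** Suppose Assumption 2 holds, $C_0m\le k\le K$, and the $\Theta_h$ satisfy the bounds of Assumption 1 up to a factor of $2$. Then $\Gamma$ is almost surely invertible, the entries of $S^{2\ell}\Psi(Z)$ have $L^4$ norm at most $R^C$, and
$$\mathbb E\big[S^{2\ell}\Psi(Z)\otimes y\big]=\sum_{i=1}^Nw_i^{\otimes\ell}\otimes w_i^{\otimes\ell}\otimes(\gamma_i\otimes a_i). \tag{7}$$
Here $R^{-C}\le|\gamma_i|\le R^C$, and the lines spanned by the $\gamma_i$ have pairwise angles at least $R^{-C}$.

**Remark 2.** Unlike Theorem 1, identity (7) has no error term. This is why the width can be much larger than the ranks of the attention matrices.

> **Algorithm 2: Learning the block**
>
> 1. Run Algorithm 1. Define $\hat Z$ by (1), and $\hat S$ as above, from the matrices it returns.
> 2. Decompose $\hat{\mathbb E}[\hat S^{2\ell}\Psi(\hat Z)\otimes y]$ by Lemma 2. Extract unit vectors $\hat w_1,\dots,\hat w_N$ from the rank-one terms.
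> 3. Regress $y$ on $(\hat Z,|\langle\hat w_1,\hat Z\rangle|,\dots,|\langle\hat w_N,\hat Z\rangle|)$, over coefficient matrices of Frobenius norm at most $2R^2$. Return the fitted function $\hat F$.

**Theorem 4 (Main theorem).** Suppose Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1)$. Algorithm 2 uses $(R/\varepsilon)^C$ examples and time. It returns a block $\hat F$ of the form (2), with $m$ heads and $N$ neurons. With probability at least $0.9$, up to permutations of the heads and of the neurons,
$$\mathbb E|\hat F(X)-F(X)|^2\le\varepsilon^2,\qquad\max_h\|\hat\Theta_h-\Theta_h\|_F\le\varepsilon,\qquad\max_i\min_\pm|\hat w_i\pm w_i|\le\varepsilon.$$

**Time Complexity Analysis.** All tensors have order $O(\ell)$, and hence at most $R^C$ entries. By the product rule, an entry of $S^{2\ell}\Psi(Z)$ is a sum of at most $R^C$ products of entries of $X$, $\Gamma^{-1}$, $Z$ and derivatives of $Z$ of order at most $2\ell+1$. It can therefore be evaluated in time $R^C$. The other steps are linear algebra, a one-dimensional grid search, polynomially many gradient steps, and a convex least squares problem.

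The next theorem gives a concrete family that satisfies the assumptions.

**Theorem 5.** Consider the block (3) with head dimension $r\le d$, where
$$\Theta_h=\frac{Q_hP_h^T}{d\sqrt r},\qquad W_h=\frac{V_hO_h^T}{\sqrt{dr}}.$$
Let $Q_h,P_h,V_h,O_h\in\mathbb R^{d\times r}$ have $\mathcal N(0,1)$ entries, let $B$ have $\mathcal N(0,1/d)$ entries, and let $A$ have $\mathcal N(0,1/N)$ entries, all independent. Suppose
$$C_0m\le k\le r^{1/(4C_0)},\qquad 1\le N\le\binom{d+\ell-1}{\ell},\qquad\mathbb E|\omega|^4\le d^4.$$
Then Assumptions 1 and 2 hold with $R=d^C$, with probability tending to $1$ as $r\to\infty$.

Such blocks are therefore learnable in time $\mathrm{poly}(d/\varepsilon)$. With $r=d/m$, the number of heads may be a small power of $d$. The width $4d$ needs only $\ell=2$.

## 6. Omitted Proofs

We first record some moment bounds. For a matrix $M$, let $\xi$ be either $x_1^TMx_j$ with $j\ge2$, or $x_1^TMx_1-\operatorname{tr}M$. Lemma 1(b) and diagonalization give
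$$\|\xi\|_q\le C_q\|M\|_F,\qquad\text{and}\qquad\mathbb Ee^{q\xi}\le e^{2q^2\|M\|_F^2}\ \text{ if }|q|\,\|M\|_{op}\le\tfrac14. \tag{8}$$
Call $M$ *mild* if $\|M\|_F^2\le4\log K$ and $\|M\|_{op}\le1/K$. We only use moments of order bounded in terms of $\ell$, and $K\ge C_0$. So $\|e^{|\xi|}\|_q\lesssim1$ for mild $M$. In particular,
$$\|e^{|s_{hj}|}\|_q\lesssim1,\qquad\|1/p_{hj}\|_q\lesssim1. \tag{9}$$
We obtain lower bounds from the Cauchy–Schwarz inequality in the form
$$\mathbb E[\zeta^2W]\ge(\mathbb E\zeta^2)^2\big/\,\mathbb E[\zeta^2/W],\qquad W>0. \tag{10}$$

### Proof of Theorem 1

(i) The function $\langle g,x_j\rangle\psi$ is odd, so we may replace $y$ by $f$. By Stein's lemma, the expectation equals $\mathbb E[\psi\,\partial_{j,g}f]+\mathbb E[f\,\partial_{j,g}\psi]$. We have $\|f\|_2\lesssim1$ and
$$\partial_{j,g}f=\sum_hp_{hj}\langle v_h,g\rangle+\sum_hp_{hj}\langle u_h,g\rangle\langle v_h,x_j-Z_h\rangle.$$
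The variable $\langle u_h,g\rangle=x_1^T\Theta_hg$ is a centered Gaussian of variance at most $\rho^2$. Also $|\langle v_h,Z_h\rangle|\le\sum_l|\langle v_h,x_l\rangle|$. So the second sum has $L^2$ norm $\lesssim\rho$, which proves (i).

(ii) Apply (i) with $j=2$, and with $\psi=x_1^TUx_3$ or $\psi=x_1^TUx_3\;x_1^TU'x_4$. Neither depends on $x_2$. Stein's lemma in $x_3$ and $x_4$ gives
$$\mathbb E[p_{h2}\,x_1^TUx_3]=-\mathbb E[p_{h2}p_{h3}\,x_1^TUu_h],$$
$$\mathbb E[p_{h2}\,x_1^TUx_3\;x_1^TU'x_4]=2\,\mathbb E[p_{h2}p_{h3}p_{h4}\,x_1^TUu_h\;x_1^TU'u_h].$$
The quadratic form $x_1^TUu_h=x_1^TU\Theta_h^Tx_1$ has mean $\langle\Theta_h,U\rangle$, and $\|U\Theta_h^T\|_F\le\rho$. By (8), replacing the quadratic forms by their means costs $O^*(\rho)$. The lower bounds on $c_h$ and $c_h'$ follow from (9) and (10). ∎

Before proving Theorem 2, we describe the local geometry of the parametrization.

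**Lemma 3.** For $|\theta-\theta^*|\le1$ and all directions $\delta,\delta'$,
$$\|Df_\theta[\delta]\|_4\lesssim|\delta|,\qquad\|D^2f_\theta[\delta,\delta']\|_4\lesssim|\delta||\delta'|,\qquad\|Df_{\theta^*}[\delta]\|_2\gtrsim|\delta|.$$

### Proof of Lemma 3

Write $\delta=(\dot v,\dot\Theta,\dot\tau)$ and $\dot u_h=\dot\Theta_h^Tx_1$. The logits are linear in $\theta$, with derivatives
$$\dot s_{hj}=\langle\dot u_h,x_j\rangle\quad(j\ge2),\qquad\dot s_{h1}=x_1^T\dot\Theta_hx_1-\operatorname{tr}\dot\Theta_h+\dot\tau_h.$$
By (8), these have $L^q$ norm at most $C_q|\delta|$. The first two derivatives of the softmax are bounded, so Hölder's inequality gives the two upper bounds.

For the lower bound, write $J=Df_{\theta^*}[\delta]=\langle\dot v_0,x_1\rangle+\sum_hJ_h$, where
$$J_h=\langle\dot v_h,Z_h\rangle+\sum_jp_{hj}\dot s_{hj}\langle v_h,x_j-Z_h\rangle.$$

*A good event.* The Gram matrix of $u_1,\dots,u_m,v_1,\dots,v_m$ has a block-diagonal mean $\succeq K^{-2}I$. Its entries have standard deviation $\lesssim\rho$. Let $\mathcal E$ be the event that this matrix is within $K^{-2}/2$ of its mean in operator norm and that $|s_{h1}|\le10\log K$ for all $h$. This event depends only on $x_1$. By Chebyshev's inequality and the bound $\mathbb Ee^{|s_{h1}|}\le2K^3$, we have $\Pr(\mathcal E^c)\le1/12$.

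Fix $x_1\in\mathcal E$. Write $\mathbb E_1$ for expectation over the keys, and $\|\cdot\|_{(1)}$ for the corresponding $L^2$ norm. The $2m$ vectors above have a dual basis $u_h^\#,v_h^\#$ with norms $\lesssim1$. Moreover $K^{-2}/2\le|u_h|^2\le2\log K$, so (9) also holds under $\mathbb E_1$.

Let $\lambda$ be an affine function of the keys with $\|\lambda\|_{(1)}\lesssim1$, and let $|g|,|g'|\lesssim1$. Two Gaussian integrations by parts and the Cauchy–Schwarz inequality give
$$\Big|\mathbb E_1\Big[\frac{\lambda}{p_{h2}p_{h3}}\,\partial_{3,g'}\partial_{2,g}J\Big]\Big|\lesssim\|J\|_{(1)}. \tag{11}$$

*Isolating one head.* Take $g=v_h^\#$ and $g'=u_h^\#$. For $l\ne h$, these two displacements change neither the $p_{lj}$ nor the $\langle v_l,x_j\rangle$. So $J_l$ is affine in them, and its mixed derivative vanishes.

For head $h$, put
$$\mu=\langle\dot u_h,v_h^\#\rangle,\qquad r_j=\dot s_{hj}+\mu\langle v_h,x_j\rangle,\qquad\bar r=\sum_jp_{hj}r_j.$$
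The first displacement leaves the logits fixed, so
$$\partial_{2,g}J_h=p_{h2}\big(\langle\dot v_h,v_h^\#\rangle+r_2-\bar r\big).$$
The second raises $s_{h3}$ at unit rate and $r_3$ at rate $\langle\dot u_h,u_h^\#\rangle$. Hence
$$-\frac{\partial_{3,g'}\partial_{2,g}J}{p_{h2}p_{h3}}=\langle\dot v_h,v_h^\#\rangle+\langle\dot u_h,u_h^\#\rangle+r_2+r_3-2\bar r. \tag{12}$$

*Bounding $\dot\Theta$.* Use $\lambda=\langle n,x_2-x_4\rangle$ for a unit vector $n$. Every term on the right of (12) except $r_2$ is symmetric in $x_2$ and $x_4$. So (11) gives $|\langle n,\dot u_h+\mu v_h\rangle|\lesssim\|J\|_{(1)}$ for every $n$. Since $\langle\dot u_h+\mu v_h,v_h^\#\rangle=2\mu$, it follows that $|\dot u_h|\lesssim\|J\|_{(1)}$.

We have $\mathbb E|\dot u_h|^2=\|\dot\Theta_h\|_F^2$ and $\mathbb E|\dot u_h|^4\le3\|\dot\Theta_h\|_F^4$. Thus $\mathbb E[1_{\mathcal E}|\dot u_h|^2]\ge\frac12\|\dot\Theta_h\|_F^2$, and so $\|\dot\Theta_h\|_F\lesssim\|J\|_2$. By the upper bound already proved, setting $\dot\Theta$ to zero increases $\|J\|_2$ by at most a factor $K^C$. We may therefore assume $\dot\Theta=0$.

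*Bounding $\dot\tau$.* The right side of (12) is now $\langle\dot v_h,v_h^\#\rangle-2\dot\tau_hp_{h1}$. Use $\lambda=s_{h4}$. We have $\mathbb E_1s_{h4}=0$ and
$$-\mathbb E_1[s_{h4}p_{h1}]=|u_h|^2\,\mathbb E_1[p_{h1}p_{h4}]\gtrsim1.$$
Hence $|\dot\tau_h|\lesssim\|J\|_2$, and we may likewise assume $\dot\tau=0$.

*Bounding $\dot v$.* Let $\Pi$ be the projection onto the span of $u_1,\dots,u_m$. For a unit vector $g$ with $\Pi g=0$,
$$\partial_{3,u_h^\#}\partial_{2,g}J=-p_{h2}p_{h3}\langle\dot v_h,g\rangle.$$
So (11) with $\lambda=1$ gives $|(I-\Pi)\dot v_h|\lesssim\|J\|_{(1)}$. On the other hand,
$$\mathbb E[1_{\mathcal E}|\Pi\dot v_h|^2]\le2K^2\sum_l\mathbb E\langle u_l,\dot v_h\rangle^2\le2mK^2\rho^2|\dot v_h|^2\le\tfrac12|\dot v_h|^2.$$
Integrating over $\mathcal E$ gives $|\dot v_h|\lesssim\|J\|_2$ for $h\ge1$. Once these components are removed, $J=\langle\dot v_0,x_1\rangle$, which has norm $|\dot v_0|$. ∎

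### Proof of Theorem 2

Choose the batch sizes so that all sampling errors in Steps 1–5 are at most $\rho$ in Euclidean norm.

*Steps 1 and 2.* By Theorem 1(ii), the estimate of $T_1$ is within $O^*(\rho)$, in operator norm, of $-\sum_hc_hv_h\operatorname{vec}(\Theta_h)^T$. This matrix has rank $m$, and its $m$-th singular value is $\gtrsim1$. So each $v_h$ and each $\Theta_h$ is within $O^*(\rho)$ of the corresponding computed subspace.

The restricted $m\times m\times m$ tensor is then within $O^*(\rho)$ of a tensor that satisfies Lemma 2 with $\kappa=K^C$. For large $C_0$, after relabelling, we obtain
$$|\hat n_h-v_h/\alpha_h|\le\eta,\qquad\|\hat U_h-U_h\|_F\le\eta,$$
where $\alpha_h=\pm|v_h|$ and $\Theta_h=b_hU_h$ with $b_h=\pm\|\Theta_h\|_F$. It follows that
$$|g_h|\lesssim1,\qquad\langle v_l,g_h\rangle=\alpha_h1_{l=h}+O^*(\eta),\qquad\|\hat U_h\|_{op}\le K\rho+\eta\lesssim\eta.$$

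*Step 3.* Each test function $\psi$ in Steps 3 and 4 is even. Its exponentials involve only mild matrices, so $\|\psi\|_q\lesssim1$. Its derivative $\partial_{j,g_h}\psi$ either vanishes or carries the factor $x_1^T\hat U_hg_h$, so it has norm $\lesssim\eta$. Theorem 1(i) therefore gives
$$\mathbb E[yz_{hj}\psi]=\alpha_h\,\mathbb E[p_{hj}\psi]+O^*(\eta). \tag{13}$$
Mild matrices form a convex set. By the mean value theorem and (8), replacing $\hat U_h$ by $U_h$ on the right of (13) costs $O^*(\eta)$. So the statistic in Step 3 equals $\alpha_h\Phi_h(b)+O^*(\eta)$.

By (6), (9), (10) and $\mathbb Et^2=2$,
$$|\Phi_h(b)|\ge\tfrac12|b-b_h|\,\mathbb E[\sqrt{p_{h2}p_{h3}}\,t^2]\gtrsim|b-b_h|.$$
At the grid point nearest to $b_h$ we have $|\Phi_h|\lesssim\eta$. Hence $|\hat b_h-b_h|\lesssim\eta$ and $\|\hat\Theta_h-\Theta_h\|_F\lesssim\eta$.

*Step 4.* Let $\nu_h=-\mathbb E[p_{h1}s_{h3}]=\mathbb E[|u_h|^2p_{h1}p_{h3}]$. By (10), $\nu_h\gtrsim1$. Apply (13), and replace $\hat\Theta_h$ by $\Theta_h$ as before. Since $\sum_{j\ge2}p_{hj}=1-p_{h1}$ and $\mathbb Es_{h3}=0$, the numerator is $-\alpha_h\nu_h+O^*(\eta)$. Since $p_{h2}e^{s_{h1}-s_{h2}}=p_{h1}$, the denominator is $-\alpha_he^{-\tau_h}\nu_h+O^*(\eta)$. As $e^{|\tau_h|}\le K$, we get $|\hat\tau_h-\tau_h|\lesssim\eta$.

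*Step 5.* Let $\tilde Z=Z(\hat\Theta,\hat\tau)$. For every unit vector $v'$, Lemma 3 gives $\|\langle v',\tilde Z-Z\rangle\|_2\lesssim\eta$ and $\|\langle v',Z\rangle\|_2\gtrsim1$. So $\mathbb E[\tilde Z\tilde Z^T]\succeq K^{-C}I$. Since $\tilde Z$ is odd,
$$\mathbb E[y\tilde Z]=\mathbb E[f\tilde Z]=\mathbb E[\tilde Z\tilde Z^T]\,v+O^*(\eta).$$
Hence $|\hat v-v|\lesssim\eta$.

*Step 6.* The function $\nabla_\theta f_\theta$ is odd in $X$ for every $\theta$. By Lemma 3 and Taylor's theorem,
$$\mathbb E[(f_\theta-y)\nabla_\theta f_\theta]=\mathbb E[(f_\theta-f_{\theta^*})\nabla_\theta f_\theta]=H(\theta-\theta^*)+O^*(|\theta-\theta^*|^2),$$
where $H=\mathbb E[\nabla_\theta f_{\theta^*}\nabla_\theta f_{\theta^*}^T]$. Fix $C$ so that $K^{-C}I\preceq H\preceq K^CI$ and the remainder is at most $K^C|\theta-\theta^*|^2$. A step of size $K^{-C}$ with sampling error $\delta$ takes an error $\Delta=|\theta-\theta^*|$ to at most
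$$(1-K^{-2C})\Delta+\Delta^2+\delta.$$
For large $C_1$, the initial error is at most $K^{-2C}/2$. Take $\delta=\varepsilon K^{-4C}/4$. Then the error stays below $K^{-2C}/2$, and it is at most $\varepsilon$ after $O(K^{2C}\log(2/\varepsilon))$ steps.

Lemma 2 fails with probability at most $0.01$. Polynomial batch sizes make the total probability of a sampling failure at most $0.02$. ∎

The proof of Theorem 3 needs a bound on $\Gamma^{-1}$. Call a random variable *controlled* if, for each fixed $q$, its $L^q$ norm is at most $R^{C_q}$ once $C_0$ is large enough in terms of $q$.

**Lemma 4.** Under the hypotheses of Theorem 3, $\|\Gamma^{-1}\|_{op}$ is controlled.

### Proof of Lemma 4

Let $\mathbf U=[u_1,\dots,u_m]$ and $G=\mathbf U^T\mathbf U$. Let $E_h$ be the $2m\times(k-1)$ matrix whose columns, for $j=2,\dots,k$, are
$$\big(e^{s_{1j}},\dots,e^{s_{mj}},\ e^{s_{hj}}s_{1j},\dots,e^{s_{hj}}s_{mj}\big)^T.$$
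Put
$$\Xi=1+|X|+\max_{h,j}e^{|s_{hj}|}+\|G^{-1}\|_{op}+\max_h\sigma_{\min}(E_h)^{-1}.$$
We show that $\|\Gamma^{-1}\|_{op}\le(R\Xi)^C$, and then that $\Xi$ is controlled.

*A right inverse of $\mathcal J$.* It suffices to solve $\dot Z=\zeta$, for any $\zeta=(\zeta_0,\dots,\zeta_m)$, with $|\dot X|\le(R\Xi)^C|\zeta|$. First take $\dot x_1=\zeta_0$ and subtract its effect, which has size at most $(R\Xi)^C|\zeta|$. We may then assume $\zeta_0=0$ and move only the keys. In that case
$$\dot Z_h=\sum_{j\ge2}p_{hj}\dot x_j+\sum_{j\ge2}p_{hj}\dot s_{hj}(x_j-Z_h),\qquad\dot s_{hj}=\langle u_h,\dot x_j\rangle. \tag{14}$$
For each $l$, choose numbers $(\dot s_{lj})_{j\ge2}$ such that, for all $h$,
$$\sum_{j\ge2}p_{hj}\dot s_{lj}=\langle u_l,\zeta_h\rangle,\qquad\sum_{j\ge2}p_{lj}s_{hj}\dot s_{lj}=\langle u_h,Z_l\rangle\langle u_l,\zeta_l\rangle. \tag{15}$$
After the softmax denominators are cleared, this is a linear system with matrix $E_l$. So it has a solution of the required size. Realize it by $\dot x_j=\mathbf UG^{-1}(\dot s_{1j},\dots,\dot s_{mj})^T$.

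Take the inner product of (14) with $u_l$. By (15), the first sum gives $\langle u_l,\zeta_h\rangle$. By (15) with $h$ and $l$ exchanged, the second sum gives zero. Thus each residual $\zeta_h'=\zeta_h-\dot Z_h$ is orthogonal to all the $u_l$.

Using the first $m$ rows of $E_1$, choose linear combinations $\dot x_j'$ of these residuals with $\sum_{j\ge2}p_{hj}\dot x_j'=\zeta_h'$ for all $h$. These displacements do not change the logits, so adding them solves $\dot Z=\zeta$.

*The matrix $G$.* The first three terms of $\Xi$ are controlled, by Gaussian moment bounds and (9). For a unit vector $c\in\mathbb R^m$, the matrix $\sum_hc_h\Theta_h$ has squared Frobenius norm at least $1/(2K^2)$ and squared operator norm at most $4m\rho^2$. So at least $1/(16mK^2\rho^2)\ge k$ of its singular values exceed $1/(2K\sqrt d)$. This gives $\Pr(|\mathbf Uc|\le2t)\le(R^Ct)^k$.

For $t\le1$, a $t^2$-net of the unit sphere now gives
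$$\Pr(\sigma_{\min}(\mathbf U)\le t)\le(3/t^2)^m(R^Ct)^k+\Pr(\|\mathbf U\|_{op}>1/t).$$
Since $k\ge4m$, the first term is at most $(3R^{2C}t)^{k/2}$. The second is at most $R^{C_q}t^q$ for every fixed $q$. As $k\ge C_0$, it follows that $\|G^{-1}\|_{op}$ is controlled.

*The matrices $E_h$.* Given $x_1$, the columns of $E_h$ are independent, and each is a function of a vector $s\sim\mathcal N(0,G)$. The inner product of a column with a unit vector $(\alpha,\beta)\in\mathbb R^{2m}$ is
$$\phi(s)=\sum_l\alpha_le^{s_l}+e^{s_h}\langle\beta,s\rangle.$$
We claim that
$$\Pr(|\phi|\le t\mid x_1)\le\Omega\,t^{1/8},\qquad\Omega=Cm\Big(1+\|G^{-1}\|_{op}^{1/2}+\max_le^{|u_l|^2/2}\Big). \tag{16}$$
We may assume $t\le1/(2m)$. By Markov's inequality, the event that $e^{|s_l|}>t^{-1/8}$ for some $l$ has probability at most $2t^{1/8}\sum_le^{|u_l|^2/2}$. Outside this event there are two cases.

- Suppose $|\alpha_l|\ge t^{1/2}$ for some $l\ne h$. Fix the other coordinates of $s$. On the allowed interval for $s_l$ we have $|\partial^2\phi/\partial s_l^2|\ge t^{5/8}$. So $|\phi|\le t$ on a subset of length $O(t^{3/16})$. The conditional density of $s_l$ is at most $\|G^{-1}\|_{op}^{1/2}$.
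- Otherwise $\alpha_h^2+|\beta|^2\ge1/2$, and $|\phi|\le t$ implies $|\alpha_h+\langle\beta,s\rangle|\le2mt^{1/4}$. This Gaussian variable has second moment at least $\frac12(1+\|G^{-1}\|_{op})^{-1}$. We apply Lemma 1(c) with degree one.

In both cases (16) follows. The variable $\Omega$ is controlled, by the previous step and the identity $\mathbb Ee^{q|u_l|^2/2}=\mathbb Ee^{\sqrt q\,s_{l2}}$.

If a square block of $2m$ columns has least singular value at most $t$, then some column is within $\sqrt{2m}\,t$ of the span of the others. By (16), this has conditional probability at most $2m\Omega(\sqrt{2m}\,t)^{1/8}$. For large $C_0$, the matrix $E_h$ contains $8q$ disjoint blocks, and they are conditionally independent. Hence
$$\Pr(\sigma_{\min}(E_h)\le t)\le\mathbb E[(2m\Omega)^{8q}]\,(\sqrt{2m}\,t)^q\le R^{C_q}t^q.$$
So $\Xi$ is controlled. ∎

### Proof of Theorem 3

*Integration by parts.* Call a smooth function of $X$ *tame* if it and its derivatives up to order $2\ell+1$ are bounded by $(R(1+|X|))^C$. The coordinates of $Z$, of $\mathcal J$ and of $\Psi(Z)$ are tame.

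The derivatives of $(\Gamma+\iota I)^{-1}$ up to order $2\ell$ are bounded, uniformly in $\iota>0$, by a fixed power of $R(1+|X|)(1+\|\Gamma^{-1}\|_{op})$. Let $\iota\downarrow0$ and use Lemma 4. This shows that $\Gamma^{-1}\in W^{2\ell,q}$, with norm at most $R^C$, for as large a fixed $q$ as we need. In particular, $\|S^n\psi\|_4\le R^C$ for tame $\psi$ and $n\le2\ell$.

Let $\varphi$ be smooth, with derivatives of polynomial growth. We have $\langle Y_w,\nabla_X\varphi(Z)\rangle=\langle w,\nabla\varphi(Z)\rangle$. Applying Lemma 1(a) $n$ times gives
$$\mathbb E[\psi\,\nabla^n\varphi(Z)]=\mathbb E[\varphi(Z)\,S^n\psi],\qquad n\le2\ell. \tag{17}$$

*The tensor.* Let $\xi_i=\langle w_i,Z\rangle$. Applying (17) to $\varphi(Z)=\exp(\sqrt{-1}\,t\xi_i)$ gives
$$\big|\mathbb E[\psi\exp(\sqrt{-1}\,t\xi_i)]\big|\le R^C(1+|t|)^{-2\ell}.$$
By Fourier inversion, the signed measure $I\mapsto\mathbb E[\psi1_{\xi_i\in I}]$ has a density $\pi_{i,\psi}$. This density and its derivatives up to order $2\ell-2$ are continuous and bounded by $R^C$. Define the linear functional
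$$\Lambda_i(\psi)=\pi_{i,\psi}^{(2\ell-2)}(0).$$

Apply (17) to a mollification of $\mathrm{ReLU}(\xi_i)$. The second derivative of the mollified ReLU is an approximate identity at $0$. Passing to the limit gives
$$\mathbb E[\mathrm{ReLU}(\xi_i)\,S^{2\ell}\psi]=\Lambda_i(\psi)\,w_i^{\otimes2\ell}.$$
The term $LZ$ contributes zero by (17), and the noise contributes zero because $\mathbb E[\omega\mid X]=0$. This proves (7) with $\gamma_i=\Lambda_i(\Psi(Z))$, and $|\gamma_i|\le R^C$.

Multiplying $\psi$ by $\xi_i^n$ multiplies $\pi_{i,\psi}(t)$ by $t^n$. Therefore
$$\Lambda_i(\xi_i^{2\ell-2}\psi)=(2\ell-2)!\,\pi_{i,\psi}(0),\qquad\Lambda_i(\xi_i^{2\ell}\psi)=0. \tag{18}$$

*A lower bound on $|\gamma_i|$.* Let $\chi_t$ be $\xi_i/t$ clipped to $[-1,1]$. It is odd, so it has mean zero. Lemma 1(d) extends to it by approximation. Together with the Cauchy–Schwarz inequality, it gives
$$\mathbb E|\chi_t|\le\frac{\sqrt{\pi/2}}{t}\,\Pr(|\xi_i|\le t)^{1/2}\;\mathbb E\big[|\nabla\xi_i|^21_{|\xi_i|\le t}\big]^{1/2}.$$
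As $t\downarrow0$, the left side tends to $1$. The right side tends to $\big(2\pi\,\pi_{i,1}(0)\,\pi_{i,|\nabla\xi_i|^2}(0)\big)^{1/2}$. Since $|\nabla\xi_i|^2$ is tame, we conclude that
$$\pi_{i,1}(0)\ge R^{-C}. \tag{19}$$
The polynomial $\xi_i^{2\ell-2}$ has a coefficient vector of norm at most $R^C$ in the monomial basis. So (18) and (19) give $|\gamma_i|\ge R^{-C}$.

*Separation.* Let $i\ne j$. Assumption 2 gives $1-|\langle w_i,w_j\rangle|^\ell\ge R^{-2}$. So the pair $w_i,w_j$ has a dual pair $w_i^\#,w_j^\#$ of norm at most $R^C$.

For a smooth, compactly supported function $\beta$ on $\mathbb R^2$, apply (17) in these two directions to
$$\varphi(Z)=\int_{-\infty}^{\xi_i}\int_{-\infty}^{\xi_j}\beta(t,t')\,dt'\,dt.$$
This gives $|\mathbb E\beta(\xi_i,\xi_j)|\le R^C\int|\beta|$. So $(\xi_i,\xi_j)$ has a joint density bounded by some $M\le R^C$. For every $\lambda>0$,
$$\mathbb E[\xi_j^{2\ell}1_{|\xi_i|\le t}]\ge\lambda^{2\ell}\big(\Pr(|\xi_i|\le t)-4Mt\lambda\big).$$
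Divide by $2t$, let $t\downarrow0$, and take $\lambda=\pi_{i,1}(0)/(4M)$. By (19), we get $\pi_{i,\xi_j^{2\ell}}(0)\ge R^{-C}$.

Now consider $P=\xi_i^{2\ell-2}\xi_j^{2\ell}$, a polynomial in $Z$ of degree $4\ell-2$. By (18),
$$\Lambda_i(P)\ge R^{-C},\qquad\Lambda_j(P)=0.$$
Thus its coefficient vector, which has norm at most $R^C$, is orthogonal to $\gamma_j$ and has inner product at least $R^{-C}$ with $\gamma_i$. This proves the bound on the angles. ∎

### Proof of Theorem 4

Run Algorithm 1 with accuracy $\varepsilon'=(\varepsilon/R)^{C'}$, where $C'$ is large. Then the $\hat\Theta_h$ satisfy the bounds of Assumption 1 up to a factor of $2$, including the bound on the trace.

Let $\tilde F$ be the block with attention matrices $\hat\Theta_h$ and the true $L,a_i,w_i$. By the mean value theorem,
$$\|\hat Z-Z\|_4+\|\tilde F-F\|_4\le R^C\varepsilon'.$$
Theorem 3 applies to $\tilde F$. So the expectation estimated in Step 2 is within $R^C\varepsilon'$ of a tensor of the form (7), and each entry of the statistic has variance at most $R^C$.

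The angle between the lines of $\gamma_i\otimes a_i$ and $\gamma_j\otimes a_j$ is at least the angle between the lines of $\gamma_i$ and $\gamma_j$. Together with Assumption 2, this verifies the hypotheses of Lemma 2 with $\kappa=R^C$. Flatten each recovered rank-one term along one factor $w_i$, and take the top singular vector. For any constant $C''$ fixed before $C'$, this gives
$$\min_\pm|\hat w_i\pm w_i|\le\varepsilon R^{-C''}.$$

By (4), the coefficient matrix $(\bar L,a_1/2,\dots,a_N/2)$ is feasible in Step 3. The signs of the $\hat w_i$ do not affect the features. So for large $C''$, this matrix gives a function within $\varepsilon/2$ of $F$ in $L^2$.

The squared loss is a quadratic polynomial in the coefficient matrix. Up to an additive constant, we estimate it within $\varepsilon^2/8$ uniformly on the feasible ball, and we minimize the estimate within $\varepsilon^2/4$. The population loss equals $\mathbb E|\hat F-F|^2$ plus a constant. Hence $\mathbb E|\hat F-F|^2\le\varepsilon^2$.

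Since $|t|=2\,\mathrm{ReLU}(t)-t$, the function $\hat F$ has the form (2). The failure probabilities of Theorem 2, Lemma 2 and the empirical means add up to less than $0.1$. ∎

### Proof of Theorem 5

Take $K=r^{1/(4C_0)}$, so that $\rho=r^{-1/4}$. Every event asserted below has probability tending to $1$.

The standard bound on the norm of a Gaussian matrix gives $\|\Theta_h\|_{op}\le9/\sqrt r\le\rho$ for all $h$. Each trace has mean zero and variance $1/d$. The Gram matrix of the $\Theta_h$ has mean $I$ and entries of variance $O(1/r)$. Since $m^2=o(r)$, it is within $1/2$ of $I$.

Let $\mathcal W=[I,W_1^T,\dots,W_m^T]$. Then $L=\mathcal W$ and $\bar L=(I+AB/2)\mathcal W$. So $v_0=(I+AB/2)^Te_1$ and $v_h=W_hv_0$. We have $\mathbb E|v_0|^2=5/4$, and the first coordinate of $v_0$ tends to $1$ in probability. Hence $1/2\le|v_0|\le K/2$. Given $v_0$, the Gram matrix of the vectors $v_h/|v_0|$, $h\ge1$, has mean $I$ and entries of variance $O(1/r)$. So Assumption 1 holds.

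Let $\beta_i$ be the rows of $B$. Since $N\le\binom{d+\ell-1}{\ell}$, there is a unit symmetric tensor $M_i$, independent of $\beta_i$, that is orthogonal to all $\beta_j^{\otimes\ell}$ with $j\ne i$. The polynomial $\langle M_i,\beta_i^{\otimes\ell}\rangle$ has $L^2$ norm at least $d^{-\ell/2}$. By Lemma 1(c) and a union bound, each $\beta_i^{\otimes\ell}$ is at distance at least $d^{-C}$ from the span of the others. So the matrix with these columns has least singular value at least $d^{-C}$.

Finally,
$$w_i=\frac{\mathcal W^T\beta_i}{|\mathcal W^T\beta_i|},\qquad a_i=|\mathcal W^T\beta_i|\,Ae_i.$$
Since $\mathcal W\mathcal W^T\succeq I$, the map $(\mathcal W^T)^{\otimes\ell}$ does not decrease norms. The quantities $\|\mathcal W\|_F$, $|\beta_i|$ and $|Ae_i|$ all lie in $[d^{-C},d^C]$. So Assumption 2 holds with $R=d^C$. ∎

## 7. Conclusion

We gave a polynomial-time algorithm that learns a non-degenerate transformer block, with a bias-free ReLU network, from noisy random examples. This answers the question of Chen and Li for Gaussian tokens. The attention matrices are recovered by treating the odd part of the block as a stochastic linear combination of non-linear regressions. The neurons are recovered from an exact Stein identity for the attention output.

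Several problems remain open.

1. Section 5 needs continuous tokens, and we do not know how to learn a wide block on the Boolean cube.
2. Biases and normalization layers destroy the parity used in Section 4.
3. Our assumptions exclude attention matrices of small rank and attention close to a hard maximum.
4. We do not know whether the method extends to several stacked blocks.
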